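\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\bib}[4]{\bibitem{#1}{\sc #2: }{\it #3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Worst-case shape optimization without relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellido, Buttazzo and Velichkov proved that an optimal domain exists for a linear cost governed by a Dirichlet problem, when the right-hand side is subject to the worst possible small perturbation. Their proof relies on the $\gamma$-compactness of the space of capacitary measures. We give a short proof, under the same hypotheses, which uses neither measures nor any convergence of domains. One test function compares the weak limit of the states with the state of a domain, and this domain is shown to be optimal by checking a single perturbation.
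\end{abstract}

\section{Introduction}\label{sintro}

A worst-case problem is a game in which a designer picks $x\in X$, an adversary replies with $y\in Y$, and the designer pays $F(x,y)$. The designer thus has to solve
$$\min_{x\in X}\F(x),\qquad\text{where}\quad\F(x)=\sup_{y\in Y}F(x,y).$$
Let $x_n$ be a minimizing sequence. To prove that a candidate $\bar x$ is optimal, it is enough to check the inequality
\begin{equation}\label{idea}
F(\bar x,y)\le\liminf_{n\to\infty}F(x_n,y)
\end{equation}
for one $y$ only, namely a worst reply to $\bar x$.

We apply this remark to a problem of Bellido, Buttazzo and Velichkov \cite{bbv}. A bounded open set $D\subset\R^d$ and a weight $h\ge0$ are given, and the cost of a domain $\Om\subset D$ under a load $f$ is
$$F(\Om,f)=-\int_D hu\,dx,\qquad\text{where}\quad-\Delta u=f\ \text{ in }\Om,\quad u\in H^1_0(\Om).$$
The adversary may add to $f$ any $g$ with $\|g\|_{L^p}\le\delta$, which leads to the functional
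$$\F_\delta(\Om)=\sup\big\{F(\Om,f+g)\ :\ \|g\|_{L^p}\le\delta\big\}.$$
The main result of \cite{bbv} (Theorem 4.2 there) says that, if $h\in L^d(D)$, $f\ge\eps>0$ and $\delta$ is small, then $\F_\delta$ has a minimizer among the quasi-open subsets of $D$ of measure at most $m$. Since $f+g$ may change sign, $\F_\delta$ need not be monotone under inclusion, so the existence theorem of Buttazzo and Dal Maso \cite{bdm} does not apply to it.

In \cite{bbv} the functional is first extended to capacitary measures. The compactness theorem of Dal Maso and Mosco \cite{dmm} and the $\gamma$-continuity of the resolvents give a limit measure. This measure is then compared with a domain, by the maximum principle for relaxed equations and an estimate of the difference of two $L^{p'}$ norms. We know of no other proof. Later existence results for related costs (\cite[Theorem 1.1]{bv}, \cite[Theorem 1.5]{bmv}) also go through capacitary measures.

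Our proof (Theorem \ref{main}) takes place entirely in $H^1_0(D)$. Write $w_\Om$ for the state of $\Om$ under the load $h$. Along a minimizing sequence these states have a weak limit $w$, and the candidate is $\Om=\{w>0\}$. We never identify the equation solved by $w$. A one-line computation gives $w\le w_\Om$, and hence \eqref{idea} for every $g$ with $f+g\ge0$. We use this twice: the choice $g=0$ shows that the worst reply to $\Om$ keeps the load nonnegative, and the choice of that reply shows that $\Om$ is optimal.

From \cite{bbv} we keep the adjoint formula (reproved in Lemma \ref{adjoint}), the choice of the candidate, and the idea of bounding its state from above by $w_D$ and from below by means of a fixed competitor. The inequality $w\le w_\Om$ is also known: for $h=1$ it is a basic fact about weak $\gamma$-convergence (see \cite[Section 4.2]{but} and \cite{bb}), and the truncation by which we prove it is a customary device for varying domains (see \cite{hp}). What we add is the observation that this truncation and \eqref{idea} together replace both the relaxation theory and the estimate of the norms.

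Section \ref{stools} collects the textbook facts that we use. Section \ref{senergy} gives a short proof of the other existence theorem of \cite{bbv}, for the Dirichlet energy. The main theorem is proved in Section \ref{slinear}, which does not depend on Section \ref{senergy}.

\section{Quasi-open sets and Sobolev functions}\label{stools}

Throughout, $D\subset\R^d$ is bounded and open, $m>0$, and $\|\cdot\|_p$ is the norm of $L^p(D)$. We call an exponent $p\in[1,+\infty]$ \emph{admissible} if $p\ge2d/(d+2)$, with $p>1$ when $d=2$. In this case $H^1_0(D)$ embeds continuously in $L^{p'}(D)$, where $p'$ is the conjugate exponent, so each $f\in L^p(D)$ defines a continuous linear functional on $H^1_0(D)$. The exponent $p=d$ is always admissible, while $p=1$ is admissible only for $d=1$.

\bigskip\noindent{\bf Quasi-open sets.} We refer to \cite{bb,hp} for this paragraph. Capacity is the usual one of $H^1(\R^d)$, and q.e.\ means outside a set of zero capacity. A set is quasi-open if it becomes open after adding open sets of arbitrarily small capacity. Each $u\in H^1_0(D)$ is identified with its quasi-continuous representative. The set $\{u\ne0\}\subset D$ is then quasi-open, and an inequality between such functions which holds a.e.\ also holds q.e. For a quasi-open $\Om\subset D$,
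$$H^1_0(\Om)=\big\{u\in H^1_0(D)\ :\ u=0\ \text{ q.e. on }D\setminus\Om\big\}$$
is a closed subspace of $H^1_0(D)$, and is the usual space when $\Om$ is open. Directly from this definition,
\begin{equation}\label{trunc}
u\in H^1_0(\Om),\quad 0\le v\in H^1_0(D)\qquad\Longrightarrow\qquad(u-v)^+\in H^1_0(\Om).
\end{equation}

\bigskip\noindent{\bf The Dirichlet problem.} Let $f\in L^p(D)$ with $p$ admissible. By the Riesz theorem there is a unique $u\in H^1_0(\Om)$, denoted by $R_\Om f$, such that
$$\int_D\nabla u\cdot\nabla\phi\,dx=\int_D f\phi\,dx\qquad\text{for all }\phi\in H^1_0(\Om).$$
Taking $\phi=u$ gives $\|\nabla u\|_2\le C\|f\|_p$, with $C$ independent of $\Om$. Taking $\phi=(-u)^+$ shows that $u\ge0$ if $f\ge0$. As in \cite{bbv}, we also need the classical bound on the fixed set $D$:
\begin{equation}\label{bounded}
f\in L^d(D)\qquad\Longrightarrow\qquad R_Df\in L^\infty(D).
\end{equation}
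See \cite[Theorem 8.16]{gt}; for $d=1$ this is the Sobolev embedding.

\bigskip\noindent{\bf The volume constraint.} The class of competitors is
$$\A=\big\{\Om\subset D\ :\ \Om\text{ quasi-open},\ |\Om|\le m\big\}.$$

\begin{lemma}\label{compact}
Let $\Om_n\in\A$ and let $u_n\in H^1_0(\Om_n)$ be bounded in $H^1_0(D)$. Then a subsequence of $u_n$ converges weakly to some $u\in H^1_0(\Om)$, where $\Om=\{u\ne0\}$ belongs to $\A$.
\end{lemma}

\begin{proof}
By Rellich's theorem, a subsequence converges to some $u\in H^1_0(D)$ weakly and a.e. The set $\Om=\{u\ne0\}$ is quasi-open and $u\in H^1_0(\Om)$. Since $\chi_\Om\le\liminf_n\chi_{\Om_n}$ a.e., Fatou's lemma gives $|\Om|\le m$.
\end{proof}

\section{Optimal domains for the worst-case energy}\label{senergy}

Let $p$ be admissible, $f\in L^p(D)$ and $\delta>0$, and set
$$J(u,f)=\int_D\Big(\frac12|\nabla u|^2-fu\Big)\,dx,\qquad
\E_\delta(\Om)=\sup_{\|g\|_p\le\delta}\ \min_{u\in H^1_0(\Om)}J(u,f+g).$$
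The next result is \cite[Theorem 3.2]{bbv}, where it is deduced from \cite{bdm}. We exchange the supremum and the minimum as in \cite{bbv}, and then minimize over functions, as is usual for energies (see \cite{bs}).

\begin{prop}
The functional $\E_\delta$ has a minimizer in $\A$.
\end{prop}

\begin{proof}
The functional $I(u)=\sup_{\|g\|_p\le\delta}J(u,f+g)$ is weakly lower semicontinuous on $H^1_0(D)$. Choose $\rho$ such that $J(u,f+g)>0$ whenever $\|\nabla u\|_2>\rho$ and $\|g\|_p\le\delta$. Since $J(0,\cdot)=0$, both $J(\cdot,f+g)$ and $I$ attain their minima over $H^1_0(\Om)$ in the weakly compact ball $\|\nabla u\|_2\le\rho$. By the minimax theorem \cite{sion}, $\sup_g\min_u=\min_u\sup_g$ for a function which is convex and lower semicontinuous in $u$ on a compact convex set, and concave and upper semicontinuous in $g$ on a convex set. Hence $\E_\delta(\Om)=\min_{H^1_0(\Om)}I$.

Take a minimizing sequence $\Om_n\in\A$ and $u_n\in H^1_0(\Om_n)$ with $I(u_n)=\E_\delta(\Om_n)$ and $\|\nabla u_n\|_2\le\rho$. With $u$ and $\Om$ given by Lemma \ref{compact}, we get
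$\E_\delta(\Om)\le I(u)\le\lim_nI(u_n)=\inf_\A\E_\delta$.
\end{proof}

\section{Optimal domains for worst-case linear costs}\label{slinear}

\noindent{\bf The cost and the worst perturbation.} Let $p$ and $q$ be admissible, $f\in L^p(D)$ and $0\le h\in L^q(D)$. For a quasi-open $\Om\subset D$ we set
$$F(\Om,f)=-\int_Dh\,R_\Om f\,dx,\qquad\F_\delta(\Om)=\sup_{\|g\|_p\le\delta}F(\Om,f+g),\qquad w_\Om=R_\Om h\ge0.$$

\begin{lemma}\label{adjoint}
For every $g\in L^p(D)$,
$$F(\Om,f+g)=-\int_D(f+g)w_\Om\,dx,\qquad\text{and so}\qquad\F_\delta(\Om)=-\int_Dfw_\Om\,dx+\delta\|w_\Om\|_{p'}.$$
If $p>1$ and $w_\Om\not\equiv0$, the supremum defining $\F_\delta(\Om)$ is attained at
$$g_\Om=-\delta\big(w_\Om/\|w_\Om\|_{p'}\big)^{p'-1}\qquad(g_\Om=-\delta\ \text{ if }p=\infty).$$
\end{lemma}

\begin{proof}
Let $u=R_\Om(f+g)$. Both $\int_Dhu\,dx$ and $\int_D(f+g)w_\Om\,dx$ equal $\int_D\nabla u\cdot\nabla w_\Om\,dx$. This is the first formula, and the second follows by duality. Finally, $\|g_\Om\|_p=\delta$ and $-\int_Dg_\Om w_\Om\,dx=\delta\|w_\Om\|_{p'}$.
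\end{proof}

\noindent{\bf Comparison in the limit.} The next lemma is all that we need to know about varying domains.

\begin{lemma}\label{compare}
Let $\Om_n$ and $\Om$ be quasi-open subsets of $D$. If $w_{\Om_n}\rightharpoonup w$ weakly in $H^1_0(D)$ and $w\in H^1_0(\Om)$, then $w\le w_\Om$. In particular, $w_A\le w_D$ for every quasi-open $A\subset D$.
\end{lemma}

\begin{proof}
Set $z_n=(w_{\Om_n}-w_\Om)^+$ and $z=(w-w_\Om)^+$. By \eqref{trunc}, $z_n\in H^1_0(\Om_n)$ and $z\in H^1_0(\Om)$. The sequence $z_n$ is bounded in $H^1_0(D)$ and tends to $z$ in $L^2(D)$, hence also weakly in $H^1_0(D)$. Testing the equation of $w_{\Om_n}$ with $z_n$, and that of $w_\Om$ with $z$, we get
\begin{align*}
\int_D|\nabla z_n|^2\,dx=\int_D\nabla(w_{\Om_n}-w_\Om)\cdot\nabla z_n\,dx
&=\int_D\big(hz_n-\nabla w_\Om\cdot\nabla z_n\big)\,dx\\
&\longrightarrow\int_D\big(hz-\nabla w_\Om\cdot\nabla z\big)\,dx=0.
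\end{align*}
Thus $z=0$. For the last claim take $\Om_n=A$ and $\Om=D$.
\end{proof}

\noindent{\bf Existence of an optimal domain.} We can now prove \cite[Theorem 4.2]{bbv}.

\begin{teo}\label{main}
Assume that $p$ is admissible, that $f\in L^p(D)$ satisfies $f\ge\eps$ for a constant $\eps>0$, and that $0\le h\in L^d(D)$. Then there exists $\bar\delta>0$ such that $\F_\delta$ has a minimizer in $\A$ whenever $0<\delta\le\bar\delta$.
\end{teo}

\begin{proof}
If $h\equiv0$, every domain is optimal. Otherwise fix a ball $B\in\A$ on which $h\not\equiv0$. Then $w_B\ge0$ and $w_B\not\equiv0$, so $a=\frac12\int_Dfw_B\,dx>0$. Suppose first that $p>1$, which is automatic for $d\ge2$. By \eqref{bounded} the number
\begin{equation}\label{threshold}
\bar\delta=\min\bigg\{\frac{a}{\|w_B\|_{p'}}\,,\ \eps\Big(\frac{a}{\|f\|_p\|w_D\|_\infty}\Big)^{p'-1}\bigg\}
\end{equation}
is positive. Let $0<\delta\le\bar\delta$. By Lemma \ref{adjoint}, $\inf_\A\F_\delta\le\F_\delta(B)\le-a$.

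Let $\Om_n\in\A$ be a minimizing sequence. By Lemma \ref{compact} we may assume that $w_{\Om_n}\rightharpoonup w\in H^1_0(\Om)$, where $\Om=\{w\ne0\}\in\A$. By Lemma \ref{compare}, $w\le w_\Om\le w_D$. Hence, for every $g$ with $\|g\|_p\le\delta$ and $f+g\ge0$,
\begin{equation}\label{key}
F(\Om,f+g)\le-\int_D(f+g)w\,dx=\lim_{n\to\infty}F(\Om_n,f+g)\le\inf_\A\F_\delta.
\end{equation}
The choice $g=0$ gives $a\le\int_Dfw_\Om\,dx\le\|f\|_p\|w_\Om\|_{p'}$. Therefore $w_\Om\not\equiv0$ and
$$|g_\Om|\le\delta\Big(\frac{\|f\|_p\|w_D\|_\infty}{a}\Big)^{p'-1}\le\eps\le f.$$
So we may also choose $g=g_\Om$ in \eqref{key}, which gives
$$\F_\delta(\Om)=F(\Om,f+g_\Om)\le\inf_\A\F_\delta.$$

In the remaining case $d=p=1$, let $\delta>0$ be arbitrary and take $\Om_n$, $w$, $\Om$ as above. We argue as in \cite[Theorem 1.2]{bmv}. Now $w_{\Om_n}\to w$ uniformly, so $\Om$ is open and each $\phi\in C_c^\infty(\Om)$ is supported in $\{w_{\Om_n}\ne0\}$ for large $n$. Testing the equation of $w_{\Om_n}$ with $\phi$ and passing to the limit gives $w=w_\Om$. Then \eqref{key} holds with no sign condition on $f+g$, and we conclude by taking the supremum over $g$.
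\end{proof}

\begin{oss}
For $1<p<\infty$, the hypotheses $h\in L^d(D)$ and $f\ge\eps$ can be weakened to the following: $0\le h\in L^q(D)$ with $q$ admissible, and $f\ge\eta\,w_D^{p'-1}$ for some $\eta>0$. Indeed, we still have $2a\ge\eta\int_Dw_B^{p'}\,dx>0$, and
$$|g_\Om|\le\delta\big(\|f\|_p\,w_D/a\big)^{p'-1}\le f\qquad\text{for}\quad\delta\le\eta\big(a/\|f\|_p\big)^{p'-1}.$$
This bound on $\delta$ replaces the second entry in \eqref{threshold}, and \eqref{bounded} is then not needed.
\end{oss}

\end{document}
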